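# A Sharp Limit on Counting Pricing Factors in a Gaussian Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertelsen (2022) finds in five-year windows that about 20 of 150 factors are needed to price the test assets and the remaining factors. We determine how far a finding of this kind can be pushed. There are $T$ independent Gaussian observations on $K=T^{\kappa+o(1)}$ factors, where $1<\kappa<2$. The true market has an approximate factor structure and a maximal Sharpe ratio of constant order. We give an explicit number $\psi\le(2-\kappa)/(3\kappa-2)$ such that, when $s/T$ stays above $\psi$, no test of "some $s$ factors price everything" that is valid for all covariance matrices has asymptotic power above its level. This holds even when no set of factors prices the assets. If no portfolio of $T$ factors is nearly efficient, the bound is sharp: below $\psi$, a valid test constructed from the true market is consistent. At the dimensions of the original study, every valid 5% test of the 20-factor hypothesis has power below 45% against independent zero-mean factors and test assets with a maximal annual Sharpe ratio of 2.

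**Keywords:** Asset Pricing, Factor Zoo, Power Envelope, Prior Information, Sparsity Testing

**JEL:** C12, C55, C58, G12

## 1 Introduction

This paper studies how many pricing factors a short sample can show to be necessary. Bertelsen (2022) selects factors with the prior adaptive group lasso and requires them to price both the test assets and the factors left out. With $K=150$ candidates and $T=60$ months, the familiar small models are rejected, and sets of about 20 factors usually are not. A better prior or a stronger test might be expected to reject these as well, and so to raise the count.

We show that there is a ceiling, and we locate it. For Gaussian returns under the conditions of Section 3, the largest count that a valid test can establish is asymptotically

$$T\,\frac{\log L}{\log L+2\log(K/T)}. \tag{1}$$

Here $L\le T/\sqrt K$ is the value of a population square-root lasso that replicates the efficient portfolio with the factors. Above (1), the sample is indistinguishable from one drawn from a randomly chosen market that the stated number of factors prices exactly. Below (1), a researcher whose prior information describes the true market can reject, using a test that remains valid if the prior is wrong. Validity always means validity for every covariance matrix, as for the test of Gibbons, Ross, and Shanken (1989).

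The closest statistical work is that of Carpentier and Verzelen (2021), who derive minimax rates for testing sparsity in regressions with well-conditioned designs. In our notation, their tests require $s\log K$ to be at most a small multiple of $T$. They show that testing is impossible for $s\ge T$. For $K\gtrsim T^2$, they show that it becomes extremely hard beyond $s\asymp T/\log K$, in line with Verzelen (2012). For $T\ll K\ll T^2$ and $s$ a fixed fraction of $T$, they give neither a test nor a threshold. We settle this range for the pricing hypothesis, with an exact constant for each market. Our null is larger than theirs and our alternative is a single market, so their minimax results are not special cases of ours.

Three earlier ideas enter the argument. The detection rate $\sqrt K/T$ appears in Ingster, Tsybakov, and Verzelen (2010). The balance between the number of supports and the logarithm of a residual variance drives the threshold of Reeves, Xu, and Zadik (2019), whose lower bound assumes $s\le K^{1/2-\delta}$, whereas here $s\gg\sqrt K$. Hiding a direction of low variance is the device behind negatively spiked models (Bandeira, Kunisky, and Wein, 2020).

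In asset pricing, the requirement to price the excluded factors comes from Barillas and Shanken (2018). Levy and Roll (2010) adjust return moments to make a given portfolio efficient. We make a random sparse portfolio efficient and prove that the adjustment cannot be detected. He, Zhao, and Zhou (2024) test the sparsity of factor models, and Feng, Lan, Wang, and Zhang (2026) choose the model size by sequential alpha tests. Kolesár, Müller, and Roelsgaard (2026) test sparsity when there are fewer regressors than observations.

Section 2 sets up the problem and the construction. Section 3 states the asymptotic results, Section 4 treats $T=60$ and $K=150$, and Section 5 concludes. The proofs are in the appendix.

## 2 The Method

Let $r_t\in\mathbb R^{K+N}$ hold the excess returns of $K$ traded factors $f_t$ and of $N\ge0$ test assets. A *market* $P$ is a normal distribution for $r_t$ with nonsingular covariance matrix, and $r_1,\dots,r_T$ are independent draws from it. A *portfolio* is any linear function of $r_t$.

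A set $S$ of factors prices the market if all other factors and all test assets have zero intercepts when regressed on it. Equivalently,

$$\mathbb E_P\,r_t=\operatorname{Cov}_P(r_t,\,b^\top f_t) \tag{2}$$

for some $b$ supported on $S$. Let $d(P)$ be the size of the smallest such set, with $d(P)=\infty$ if there is none. The null hypothesis is $\mathcal H_s=\{P:d(P)\le s\}$.

Fix a level $\alpha\in(0,1)$ and let $Q$ be the true market. The *power envelope* $\pi_s(Q)$ is the largest power against $Q$ among tests of level $\alpha$ on $\mathcal H_s$. These tests may depend on $Q$. The envelope therefore bounds what any selection method can achieve with any prior information that is fixed before sampling.

Let $\theta>0$ be the maximal Sharpe ratio under $Q$. Whitening and rotating gives an invertible linear map $r_t\mapsto(y_t,Z_t)$ such that, under $Q$,

$$y_t\sim\mathcal N(\theta,1),\qquad Z_t\sim\mathcal N(0,I),\qquad f_t=\beta y_t+\Gamma^\top Z_t,$$

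with $y_t$ and $Z_t$ independent. Thus $y_t$ is the efficient portfolio, and the factor covariance matrix is $\Sigma_f=\beta\beta^\top+\Gamma^\top\Gamma$. Define

$$L_0=\min_{u\in\mathbb R^K}\left\{\frac{\|u\|_1}{K^{1/4}}+\frac{T}{\sqrt K}\operatorname{sd}_Q(y_t-u^\top f_t)\right\},\qquad L=\max\{1,L_0\},\qquad c=\frac{K^{1/4}}{\sqrt T}. \tag{3}$$

Taking $u=0$ shows that $L_0\le c^{-2}$.

We now alter $Q$ so that a chosen portfolio $a^\top f_t$ becomes efficient. Choose $\tau,v>0$ and a unit vector $q$ with $\gamma=q^\top\Gamma a>0$, and put $w=\Gamma a/\gamma$. In the altered market, $y_t$ keeps its distribution and

$$Z_t=Z_t^0+q\left\{m(y_t)+\sqrt v\,Z_t^*-w^\top Z_t^0\right\},\qquad m(y)=\frac{\gamma\theta v}{\tau}+\frac{\tau-\beta^\top a}{\gamma}\,y. \tag{4}$$

The vector $Z_t^0$ and the scalar $Z_t^*$ are standard normal, independent of each other and of $y_t$.

Since $w^\top q=1$, we have $a^\top f_t=\tau y_t+\gamma\sqrt v\,Z_t^*+\text{constant}$. Hence

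$$\operatorname{Cov}(y_t,a^\top f_t)=\frac\tau\theta\,\mathbb Ey_t,\qquad \operatorname{Cov}(Z_t,a^\top f_t)=q\left\{\frac{\tau-\beta^\top a}{\gamma}\,\tau+\gamma v\right\}=\frac\tau\theta\,\mathbb EZ_t.$$

So (2) holds exactly with $b=(\theta/\tau)a$. The maximal squared Sharpe ratio is $\operatorname{Var}(b^\top f_t)=\theta^2(1+\gamma^2v/\tau^2)$.

Only the coordinate of $Z_t$ along $q$ has changed. Given $y_t$, the density of $Z_t$ relative to $Q$ is therefore

$$\Lambda(z)=v^{-1/2}\exp\left\{-\frac{(w^\top z-m(y_t))^2}{2v}+\frac{(q^\top z)^2}{2}\right\}. \tag{5}$$

In particular, the altered market is nonsingular.

## 3 Theoretical Results

The market $Q$ and the dimensions $K$ and $N$ may vary with $T$. For a fixed integer $M\ge2$, consider the following assumptions.

**(A1)** The diagonal entries of $\Sigma_f$ are at most $M$. All its eigenvalues are at least $1/M$, and at most $M$ of them exceed $M$.

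**(A2)** $1/M\le\theta\le M$.

**(A3)** $\log K/\log T\to\kappa\in(1,2)$ and $\log L/\log T\to\ell$.

**(A4)** Every portfolio of at most $T$ factors has a squared Sharpe ratio of at most $(1-1/M)\theta^2$.

Assumption (A1) is an approximate factor structure, which permits strong latent factors and correlated idiosyncratic returns. The convergence of $\log L/\log T$ in (A3) always holds along subsequences. Assumption (A4) separates $Q$ from the null and is needed only for sharpness. The number of test assets is unrestricted. The threshold is

$$\psi=\frac{\ell}{\ell+2(\kappa-1)}.$$

### 3.1 The case of $s>\psi T$

**Theorem 3.1.** *Assume (A1)–(A3), and let $s=\lfloor\sigma T\rfloor$ for a fixed $\sigma>\psi$. There are probability distributions $\varpi_T$ on $\mathcal H_s$ such that*

$$\left\|\int P^{\otimes T}\,\varpi_T(dP)-Q^{\otimes T}\right\|_{\rm TV}\to0.$$

*They are concentrated on markets with maximal Sharpe ratio $\theta+o(1)$. In particular, $\pi_s(Q)\to\alpha$.*

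Any procedure that reliably accepts "$s$ factors suffice" whenever this is true must also accept it under $Q$. A bound on Sharpe ratios does not help if it leaves any fixed margin above $\theta$.

**Corollary 3.2.** *Assume (A1), (A2), and $\liminf\log K/\log T\ge\kappa$ for some $\kappa>1$. Let the statistic $\hat d$ satisfy $P(\hat d\le d(P))\ge1-\alpha$ in every market. Then*

$$\limsup_{T\to\infty}Q(\hat d>\sigma T)\le\alpha\qquad\text{for every }\sigma>\frac{\max\{2-\kappa,0\}}{3\kappa-2}.$$

This bounds every valid lower confidence limit for the number of required factors, even if $d(Q)=\infty$. The ceiling falls as the zoo grows.

### 3.2 The case of $s<\psi T$

**Theorem 3.3.** *Assume (A1)–(A4), and let $s=\lfloor\sigma T\rfloor$ for a fixed $0<\sigma<\psi$. There is a test, constructed from $Q$, whose rejection probability tends to zero uniformly over $\mathcal H_s$ and to one under $Q$. In particular, $\pi_s(Q)\to1$.*

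The proof shows that a null market which matches $3(K+2)$ moments of $Q$ must contain a nearly riskless combination of $y_t$ and at most $s$ factors. Its variance relative to $Q$ is at most about $1/L$. Under $Q$, a given set of $s$ factors produces such a combination by chance with probability about $L^{-(T-s)/2}$, and there are about $(K/T)^s$ sets. These quantities balance at (1).

The same argument marks the scope of Theorem 3.1. A researcher who rules out nearly redundant assets by assumption is not bound by it.

**Proposition 3.4.** *Under (A1)–(A4),*

$$\frac{2-\kappa}{7\kappa-6}\le\psi\le\frac{2-\kappa}{3\kappa-2}.$$

*The upper end is attained whenever all factors have mean zero. The lower end is attained when $N=0$ and the factors are independent with unit variance, with mean $\theta/\sqrt{2T}$ for $2T$ of them and mean zero for the rest.*

With correct prior information, the number of factors that can be refuted is thus of order $T$. This exceeds the usual scale $T/\log K$ of sparse estimation.

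## 4 Finite-Sample Study

For $T=60$ and $K=150$, inserting $\kappa=\log K/\log T$ into Proposition 3.4 puts $\psi T$ between about 18 and 28. This is only indicative, because the limit ignores constants. The next result involves no limit.

**Theorem 4.1.** *Let $T=60$ and $K=150$. Under $Q$, let the factors be independent with mean zero, and let the test assets be arbitrary subject to $\theta=1/\sqrt3$. Every test of $\mathcal H_{20}$ with level $0.05$ has power less than $0.45$ against $Q$.*

In this market, no set of factors explains any part of any expected return. The efficient portfolio has an annual Sharpe ratio of 2, and its $t$-statistic has noncentrality $\theta\sqrt{60}\approx4.5$. Every valid 5% test nevertheless accepts, more often than not, that 20 factors price everything.

## 5 Conclusion

For Gaussian markets satisfying (A1)–(A4), the power envelope for the $s$-factor hypothesis drops from one to the level of the test at $s=\psi T$. A count near 20 from five-year windows is of the size at which the sample stops being informative, so it may reflect the window as well as the market.

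These results do not show that the count in Bertelsen (2022) is wrong. They also leave untouched the rejection of models named in advance, and tests that pool many windows under a stable market. The test in Theorem 3.3 uses $Q$ and searches over subsets. We do not know how closely it can be approached without this knowledge or in polynomial time.

## A Proof of Theorem 3.1

In Appendices A–C, $T$ is large and $C$ denotes a constant that does not depend on $T$ and may change between occurrences. Unmarked norms are Euclidean or operator norms.

Since $\mathcal H_s$ grows with $s$, we may assume $\sigma<1$. Fix $0<\epsilon<\min\{1/20,(\kappa-1)/2\}$ so small that $\sigma_1=\sigma-4\epsilon$ satisfies

$$\sigma_1(\kappa-1)>\tfrac12(1-\sigma_1)(\ell+5\epsilon). \tag{6}$$

Set

$$\omega=cT^{-2\epsilon},\qquad \tau=\frac{T^{-2\epsilon}}{cL},\qquad v=\frac{T^{-5\epsilon}}{L},\qquad \rho=\frac{(\sigma-\epsilon)T}{2K}.$$

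Because $1\le L\le c^{-2}$, we have $v/\tau\le\omega$, $v/\tau^2\le T^{-\epsilon}$, and $T^{-1}\le v\le T^{-5\epsilon}$. Also, $T\omega^2=\sqrt K\,T^{-4\epsilon}$.

Let $\Pi$ project onto the $M$ leading left singular vectors of $\Gamma$. Put $\Gamma_0=(I-\Pi)\Gamma$ and $\Gamma_1a=(\beta^\top a,\Pi\Gamma a)$. By (A1), $\Gamma_1$ has rank at most $M+1$ and columns of norm at most $\sqrt M$, and

$$\|\Gamma_0\|\le\sqrt M,\qquad \|\Gamma_0a\|^2+\|\Gamma_1a\|^2=a^\top\Sigma_fa\ge\|a\|^2/M. \tag{7}$$

We apply (4) with $a=\xi+\zeta$. The random vector $\xi$ hides the direction of low variance, and $\zeta$ supplies the exposure to $y_t$.

### A.1 The vector $\xi$

Let $\xi=(\chi-\bar\chi)/\sqrt T$, where the $2K$ entries of $\chi$ and $\bar\chi$ are independent. Each is uniform on $[-1,1]$ with probability $\rho$ and zero otherwise. Let $G$ be the set of values of $\xi$ for which:

- $\|\xi\|_0\le(\sigma-\epsilon/2)T$;
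- at least $(\sigma-3\epsilon)T$ entries satisfy $|\xi_j|\ge\epsilon/\sqrt T$;
- $\|\Gamma_0^\top\Gamma_0\xi\|_\infty\le T^{-1/2}\log T$;
- $\|\Gamma_1\xi\|\le T^{-2}$.

On $G$, (7) gives $1/C\le\|\Gamma_0\xi\|\le C$.

**Lemma A.1.**

(a) *For every $g\in\mathbb R^K$, $\log\mathbb Ee^{g^\top\xi}\le C\|g\|^2/(T\log T)$. If $\|g\|_\infty\le\sqrt T$, then also $\log\mathbb Ee^{g^\top\xi}\le C\|g\|^2/K$.*

(b) *$\mathbb P(\xi\in G)\ge T^{-C}$.*

(c) *For every $z$ and every $T^{-2}\le\delta\le(\log T)^{-1/2}$,*
$$\mathbb P(\xi\in G,\ \|\Gamma_0\xi-z\|\le\delta)\le C^T(\rho\delta)^{\sigma_1T}.$$

*Proof.* (a) With $t=2g_j/\sqrt T$, symmetry gives

$$\log\mathbb Ee^{g_j\xi_j}\le\log\{1+2\rho(\cosh t-1)\}\le\min\{|t|,\ \rho t^2e^{|t|}\}.$$

Use the first bound when $|t|\ge\frac12\log(1/\rho)$ and the second otherwise. In both cases the result is at most $2t^2/\log(1/\rho)$, and $\log(1/\rho)\sim(\kappa-1)\log T$. For $|t|\le2$, it is at most $C\rho t^2$. Now sum over $j$.

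(b) We use the pigeonhole argument of the partial colouring method. The vector $\Gamma_1\chi/\sqrt T$ lies in a ball of radius $K\sqrt M$ and dimension at most $M+1$. Partition this ball into at most $T^C$ cells of diameter at most $T^{-2}$. Two independent copies share a cell with probability at least $T^{-C}$, and then the last condition holds.

The law of $\sqrt T\xi_j$ consists of an atom at zero and a density bounded by $\rho$. The expected number of nonzero entries is $(\sigma-\epsilon+o(1))T$, and the expected number with $0<|\xi_j|<\epsilon/\sqrt T$ is at most $\epsilon T$. By Chernoff bounds, the first two conditions fail with probability at most $2e^{-T/C}$. By (a), the third fails with probability at most $2Ke^{-(\log T)^3/C}$. Both bounds are smaller than every power of $T$.

(c) If the event is nonempty, fix a point $\xi^0$ in it. By (7), every other point in it satisfies $\|\xi-\xi^0\|\le C\delta$. Among the entries with $|\xi^0_j|\ge\epsilon/\sqrt T$, at most $C\delta^2T/\epsilon^2=o(T)$ can therefore vanish in $\xi$.

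Hence $\xi$ is nonzero on some subset of the support of $\xi^0$ of size $n_1=\lceil\sigma_1T\rceil$. There are at most $2^T$ such subsets. For each one, the density bound and the volume of a Euclidean ball bound the probability by $(\rho\sqrt T)^{n_1}(C\delta/\sqrt{n_1})^{n_1}$. ∎

### A.2 The vector $\zeta$

We use Theorem 1.3 of Bansal, Dadush, Garg, and Lovett (2019). Given vectors $g_j$ of norm at most one and a point $\eta^0\in[-1,1]^K$, it provides a random $\eta\in\{-1,1\}^K$ such that, for every $z$,

$$\mathbb E\exp\Big\langle z,\sum_j(\eta_j-\eta_j^0)g_j\Big\rangle\le e^{20\|z\|^2}.$$

**Lemma A.2.** *There is a random $\zeta\in\mathbb R^K$ that always satisfies*

$$\|\zeta\|_0\le CT^{1-\epsilon},\qquad|\beta^\top\zeta-\tau|\le C\omega,\qquad\|\Gamma\zeta\|\le CT^{-\epsilon}.$$

*Moreover, $\Gamma\zeta=\bar\Delta+\Delta$, where $\bar\Delta$ is deterministic with $\|\bar\Delta\|\le\omega$, and $\mathbb P(|z^\top\Delta|>t)\le4\exp(-T^{1+2\epsilon}t^2/C)$ for all unit vectors $z$ and all $t>0$.*

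*Proof.* Let $u$ attain the minimum in (3). Since $\operatorname{Var}_Q(y_t-u^\top f_t)=(1-\beta^\top u)^2+\|\Gamma u\|^2$,

$$\|\tau u\|_1\le T^{1/2-2\epsilon},\qquad|\tau\beta^\top u-\tau|\le\omega,\qquad\|\tau\Gamma u\|\le\omega.$$

Put $\bar\Delta=\tau\Gamma u$ and $h=T^{-1/2-\epsilon}\le\omega$. Let $(1+\eta_j^0)/2$ be the fractional part of $|\tau u_j|/h$, and set $\operatorname{sgn}0=1$. Apply the cited theorem to

$$g_j=\big(1,\ \operatorname{sgn}(u_j)\beta_j,\ \operatorname{sgn}(u_j)\Gamma_{\cdot j}\big)/\sqrt{1+M},$$

and define $\zeta_j=h\operatorname{sgn}(u_j)\{\lfloor|\tau u_j|/h\rfloor+(1+\eta_j)/2\}$. Then the vector

$$\big(\|\zeta\|_1-\|\tau u\|_1,\ \ \beta^\top(\zeta-\tau u),\ \ \Gamma(\zeta-\tau u)\big)$$

is subgaussian with parameter $Ch$. With probability at least $1/2$, both its first entry and $\|\Gamma_1(\zeta-\tau u)\|$ are at most $Ch$, since $\Gamma_1$ has bounded rank. Condition on this event, which at most doubles tail probabilities.

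We now have $\|\zeta\|_0\le\|\zeta\|_1/h\le CT^{1-\epsilon}$ and $\|\zeta-\tau u\|^2\le h\|\zeta-\tau u\|_1\le CT^{-3\epsilon}$. Thus $\|\Gamma\zeta\|\le\omega+Ch+\sqrt M\|\zeta-\tau u\|\le CT^{-\epsilon}$, and $|\beta^\top\zeta-\tau|\le\omega+Ch$. ∎

### A.3 The mixture

Draw $\xi$ conditionally on $G$, and draw $\zeta$ independently. Let $\varpi_T$ be the distribution of the market (4) with $a=\xi+\zeta$ and $q=\Gamma_0\xi/\|\Gamma_0\xi\|$.

Write $\nu=\Pi\Gamma\xi+\Gamma\zeta$, so that $\Gamma a=\Gamma_0\xi+\nu$ and $\|\nu\|\le CT^{-\epsilon}$. Then $1/C\le\gamma\le C$ and

$$w=q+p,\qquad p=\gamma^{-1}(I-qq^\top)\nu,\qquad\|p\|\le CT^{-\epsilon},\qquad|m(y)|\le C\omega(1+|y|). \tag{8}$$

Since $\|a\|_0\le s$, Section 2 shows that the market lies in $\mathcal H_s$ and has maximal Sharpe ratio $\theta+o(1)$.

Take two such markets and mark the second with primes. Fix $y_t$, write $m$ and $m'$ for $m(y_t)$ and $m'(y_t)$, and set $J=\mathbb E_Q[\Lambda\Lambda'\mid y_t]$. Let $\vartheta$ be the angle between $w$ and $w'$, and let

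$$x_0=q^\top q',\qquad x_1=q^\top p',\qquad x_2=p^\top q',\qquad x_3=p^\top p'.$$

**Lemma A.3.** *Always, $J\le Ce^{2m^2+2m'^2}(v+\sin^2\vartheta)^{-1/2}$. If $|x_0|\le1/10$, then*

$$\log J\le C(1+m^2+m'^2)(x_0^2+x_1^2+x_2^2)+C|x_0|\,(|x_3|+m^2+m'^2).$$

*Proof.* It suffices to integrate over a four-dimensional space containing $q,p,q',p'$. There, $(q^\top z)^2\le4(w^\top z-m)^2+4m^2+\|z\|^2/4$. Since $v\le1/8$, (5) gives

$$\Lambda(z)\le v^{-1/2}\exp\{-(w^\top z-m)^2/(4v)+2m^2+\|z\|^2/8\}.$$

So $J$ is at most $Ce^{2m^2+2m'^2}$ times the density at $(m,m')$ of a centred bivariate normal vector with covariance matrix

$$2\begin{pmatrix}\|w\|^2+v&w^\top w'\\w^\top w'&\|w'\|^2+v\end{pmatrix}.$$

Its determinant is at least $4(v+\sin^2\vartheta)$, which proves the first claim.

For the second claim, (4) says that $Z_t\mid y_t\sim\mathcal N(mq,I+D)$, where

$$D=-kqq^\top-qp^\top-pq^\top,\qquad k=1-\|p\|^2-v.$$

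Let $R=(I-DD')^{-1}$. Complete the square, using the identity $(I+D)^{-1}+(I+D')^{-1}-I=(I+D)^{-1}(I-DD')(I+D')^{-1}$. This yields

$$J=\det(I-DD')^{-1/2}\exp\left\{mm'\,q'^\top Rq+\tfrac12m^2\,q^\top D'Rq+\tfrac12m'^2\,q'^\top RDq'\right\}. \tag{9}$$

If $|x_0|\le1/10$, then $\|DD'\|\le1/2$ and $\|R\|\le2$. Write $S=x_0^2+x_1^2+x_2^2$. The four quantities $\|D'q\|^2$, $\|Dq'\|^2$, $|q^\top D'q|$, and $|q'^\top Dq'|$ are at most $CS$. Substituting $R=I+DR^\top D'$ gives

$$|q'^\top Rq-x_0|+|q^\top D'Rq|+|q'^\top RDq'|\le CS.$$

Reducing the determinant to a $2\times2$ matrix gives

$$\det(I-DD')=1-\operatorname{tr}(DD')+(x_0x_3-x_1x_2)^2,$$
$$\operatorname{tr}(DD')=kk'x_0^2+2kx_0x_1+2k'x_0x_2+2x_1x_2+2x_0x_3.$$

The trace is at most $1/2$ in absolute value, so $-\log\det(I-DD')\le C(S+|x_0x_3|)$. ∎

### A.4 The second moment

The sequence $(y_t)$ has the same distribution in all the markets. Condition on it, and assume $\sum_ty_t^2\le(M^2+2)T$, which has probability tending to one. By (8), $\sum_tm(y_t)^2\le CT\omega^2$.

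Let $\mathcal J$ be the product of the quantities $J$ over $t$. Its mean over two independent draws from $\varpi_T$ is one plus the conditional chi-square divergence of the mixture from $Q^{\otimes T}$. It suffices to bound this mean by $1+o(1)$, uniformly in $(y_t)$. We split it into three regions.

Below, $\mathbb P$ and $\mathbb E$ refer to independent $\xi,\xi',\zeta,\zeta'$ *without* conditioning on $G$. By Lemma A.1(b), the conditioning multiplies the expectation of a nonnegative variable by at most $T^C$. Define

$$X=|\langle\Gamma_0\xi,\Gamma_0\xi'\rangle|\,\mathbf 1\{\xi'\in G\},$$
$$Y=|\langle\Gamma_0\xi,\Gamma\zeta'\rangle|+|\langle\Gamma_0\xi',\Gamma\zeta\rangle|+|\langle\bar\Delta,\Delta'\rangle|+|\langle\Delta,\Gamma\zeta'\rangle|+T^{-2}.$$

Lemmas A.1(a) and A.2 give

$$\mathbb P(X>t)\le2e^{-t^2T\log T/C},\qquad\mathbb Ee^{\sqrt KX}\le C,\qquad\mathbb P(Y>t)\le Ce^{-t^2T^{1+2\epsilon}/C}. \tag{10}$$

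The middle bound uses $g=\pm\sqrt K\,\Gamma_0^\top\Gamma_0\xi'$. For $\xi'\in G$, this vector satisfies $\|g\|\le C\sqrt K$ and, because $\kappa<2$, $\|g\|_\infty\le\sqrt{K/T}\log T\le\sqrt T$.

*Region 1: $|x_0|\le1/10$.* For $\xi,\xi'\in G$, we have $X/C\le|x_0|\le CX$. Since $q$ and $q'$ are orthogonal to the range of $\Pi$, we also have $|q^\top\nu'|+|q'^\top\nu|\le CY$. Furthermore, $|\nu^\top\nu'|\le CY+\omega^2$. It follows from (8) that

$$|x_1|+|x_2|\le C(X+Y),\qquad|x_3|\le C(X+Y+\omega^2).$$

Lemma A.3 then gives

$$\log\mathcal J\le V:=CT(X^2+Y^2+\omega^2X).$$

By (10), Hölder's inequality, and $T\omega^2=o(\sqrt K)$, we have $\mathbb Ee^{2V}\le C$. On the event $\{X\le T^\epsilon/\sqrt K,\ Y\le T^{-(1+\epsilon)/2}\}$,

$$V\le C(T^{1+2\epsilon}/K+T^{-\epsilon}+T^{-3\epsilon})=o(1).$$

By (10), this event fails with probability at most $Ce^{-T^\epsilon/C}$. By the Cauchy–Schwarz inequality, the region contributes at most $e^{o(1)}+T^Ce^{-T^\epsilon/C}=1+o(1)$.

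*Region 2: $|x_0|>1/10$ and $\sin\vartheta\ge1/\log T$.* Here $X\ge1/C$ and $\mathcal J\le(C\log T)^T$. By (10), the contribution is at most $T^C(C\log T)^Te^{-T\log T/C}=o(1)$.

*Region 3: $\sin\vartheta<1/\log T$.* Let $\sqrt v\le\delta\le2/\log T$. If $\sin\vartheta\le\delta$, then $\|\Gamma a-t\Gamma a'\|\le C\delta$ for some $t$ in a fixed grid of $[-C,C]$ with mesh $T^{-2}$. Applying $I-\Pi$ gives

$$\|\Gamma_0\xi-(t\Gamma_0a'-\Gamma_0\zeta)\|\le C\delta.$$

Condition on $\zeta,\xi',\zeta'$, and apply Lemma A.1(c) at each grid point. For two draws from $\varpi_T$, the probability that $\sin\vartheta\le\delta$ is thus at most $C^T(\rho\delta)^{\sigma_1T}$.

Split the region at the $O(\log T)$ values $\delta=2^i\sqrt v$, $i\ge0$. On the piece with upper endpoint $\delta$, Lemma A.3 gives $\mathcal J\le C^T\delta^{-T}$. The total contribution is at most

$$C^T\rho^{\sigma_1T}v^{-(1-\sigma_1)T/2}=\exp\Big[-T\log T\,\big\{\sigma_1(\kappa-1)-\tfrac12(1-\sigma_1)(\ell+5\epsilon)+o(1)\big\}\Big].$$

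This tends to zero by (6), which completes the proof. ∎

## B Proofs of Corollary 3.2 and Proposition 3.4

*Corollary 3.2.* Choose $1<\kappa'<\min\{\kappa,2\}$ with $\sigma>(2-\kappa')/(3\kappa'-2)$. Keep $\lceil T^{\kappa'}\rceil$ factors and treat the others as test assets. This preserves (A2), preserves (A1) by eigenvalue interlacing, and shrinks the null. Every subsequence has a further subsequence on which (A3) holds with $\ell\le1-\kappa'/2$, and hence with $\psi<\sigma$. Apply Theorem 3.1 to the test that rejects when $\hat d>\sigma T$. ∎

*Proposition 3.4.* Let $u$ attain the minimum in (3). Following Maurey's sampling argument, draw $T$ indices independently with probabilities $|u_j|/\|u\|_1$, and average the portfolios $\|u\|_1\operatorname{sgn}(u_j)f_{jt}$. Some outcome is a portfolio $g$ of at most $T$ factors with $\operatorname{sd}_Q(u^\top f_t-g)\le\sqrt{M/T}\,\|u\|_1$. If $u=0$, take $g=0$.

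The correlation of a portfolio with $y_t$ is its Sharpe ratio divided by $\theta$. Hence (A4) gives

$$M^{-1/2}\le\operatorname{sd}_Q(y_t-g)\le(c^2+\sqrt M\,c)L_0.$$

Thus $1/(2Mc)\le L_0=L\le c^{-2}$. It follows that $(2-\kappa)/4\le\ell\le(2-\kappa)/2$, which is the stated range.

If all factors have mean zero, then $\beta=0$ and $L_0=c^{-2}$. In the second example, $y_t=u^\top f_t$ with $\|u\|_1=\sqrt{2T}$, so $L_0\le\sqrt2/c$. ∎

## C Proof of Theorem 3.3

*The test.* By Appendix B, $L=L_0$. Write the standard deviation in (3) as the maximal covariance with a portfolio of variance at most one, and apply the minimax theorem. This gives a portfolio $z_t$ with

$$\operatorname{Var}_Qz_t\le1,\qquad\|\operatorname{Cov}_Q(f_t,z_t)\|_\infty\le c/\sqrt T,\qquad\operatorname{Cov}_Q(y_t,z_t)=c^2L. \tag{11}$$

In particular, $\mathbb E_Qz_t=\theta c^2L$. The portfolios $y_t$, $z_t$, and $e_t=f_t-\beta y_t$ are fixed linear functions of $r_t$, and $\Sigma_f$ always refers to $Q$.

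Let $A_t=(y_t,z_t,\Sigma_f^{-1/2}f_t)$, and collect $3(K+2)$ moments in the vector

$$\Phi(P)=\big(\mathbb E_PA_t,\ \operatorname{Cov}_P(A_t,y_t),\ \operatorname{Cov}_P(A_t,z_t)\big).$$

Let $\hat\Phi_1$ and $\hat\Phi_2$ be its usual unbiased estimates from two disjoint subsamples of size $\lfloor T/2\rfloor$. Define

$$U=\langle\hat\Phi_1-\Phi(Q),\ \hat\Phi_2-\Phi(Q)\rangle,\qquad W=\min_{1\le\|a\|_0\le s}\frac{T^{-1}\sum_t(a^\top e_t)^2}{a^\top\Sigma_fa}.$$

The test rejects $\mathcal H_s$ when both $|U|\le c^2\log T$ and $W\ge(\log T)^3/L$.

*Power.* Under $Q$, the covariance matrix of $A_t$ has norm at most 3, so that of $\hat\Phi_1$ has norm at most $C/T$. Hence $\mathbb E_QU^2\le CK/T^2=Cc^4$, and the first condition holds with probability tending to one.

The $e_t$ are centred under $Q$, and (A4) gives $\operatorname{Var}_Q(a^\top e_t)\ge a^\top\Sigma_fa/M$ whenever $\|a\|_0\le s$. The least singular value of a $T\times s$ standard Gaussian matrix is below $t\sqrt T$ with probability at most $\{eTt/(T-s+1)\}^{T-s+1}$ (Halko, Martinsson, and Tropp, 2011, Proposition A.3). Take $t^2=M(\log T)^3/L$ and sum over the $\binom Ks$ supports. The second condition then fails with probability at most

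$$\exp\Big[T\log T\,\big\{\sigma(\kappa-1)-\tfrac12(1-\sigma)\ell+o(1)\big\}\Big].$$

This tends to zero because $\sigma<\psi$.

*Size.* Fix $P\in\mathcal H_s$ and put $\delta=c\log T=o(1)$. The constants below do not depend on $P$.

Suppose first that $\|\Phi(P)-\Phi(Q)\|>\delta$. Then $U$ is a polynomial of degree at most four in a Gaussian vector, and $\mathbb E_PU>\delta^2$. For such polynomials, Carbery and Wright (2001, Theorem 8) give $P(|U|\le t)\le C\{t/(\mathbb E_PU^2)^{1/2}\}^{1/4}$ with an absolute constant. The rejection probability is thus at most $C(\log T)^{-1/4}$.

Suppose next that $\|\Phi(P)-\Phi(Q)\|\le\delta$. Let $b$ satisfy (2) with $\|b\|_0\le s$. Put $B=(b^\top\Sigma_fb)^{1/2}$ and $\lambda=b^\top\beta$. Then $|\lambda|\le B$ and $\|b\|_1\le\sqrt{MT}\,B$. We apply (2) to three portfolios.

1. For $y_t$, it gives $|\lambda-\theta|\le\delta(1+B)$. Hence $B\ge1/C$ and $|\lambda|\le C(1+\delta B)$.

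2. For $z_t$, together with (11), it gives
$$\theta c^2L-\delta\le\|b\|_1c/\sqrt T+\delta B\le C\delta B.$$
Since $B\ge1/C$, this implies $1/B\le C\delta/(c^2L)$.

3. For $g_t=b^\top e_t=b^\top f_t-\lambda y_t$, it gives
$$\operatorname{Var}_Pg_t=\mathbb E_Pg_t-\lambda\operatorname{Cov}_P(g_t,y_t).$$
The mean and the covariance on the right vanish under $Q$. Under $P$, each is therefore at most $2\delta B$ in absolute value.

Combining these bounds with $c^2L\le1$ gives

$$\mathbb E_PW\le\frac{\mathbb E_Pg_t^2}{B^2}\le C\left(\frac\delta B+\delta^2\right)\le\frac{C(\log T)^2}{L}.$$

By Markov's inequality, the rejection probability is at most $C/\log T$. ∎

## D Proof of Theorem 4.1

Rescale the factors to unit variance. Then $\beta=0$ and $\Gamma^\top\Gamma=I$. Draw $a$ uniformly from the vectors with exactly 20 nonzero entries, each equal to $\pm1/\sqrt{20}$. Use (4) with $q=\Gamma a$, $v=1/16$, and $\tau=\sqrt{v/2}$. Each resulting market lies in $\mathcal H_{20}$ and has $w=q$, and $m(y_t)\sim\mathcal N(\sqrt{3v/2},\,v/2)$.

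For two draws, put $x=a^\top a'$. Formula (9), with $p=p'=0$ and $k=15/16$, becomes

$$J=(1-k^2x^2)^{-1/2}\exp\{m(y_t)^2x/(1+kx)\}.$$

Integrate over $y_t$ and take the 60th power. The chi-square divergence of the mixture from $Q^{\otimes60}$ is then $\mathbb EF(x)-1$, where

$$F(x)=\Big[\big(1-\tfrac{15}{16}x\big)\big(1+\tfrac78x\big)\Big]^{-30}\exp\Big(\frac{45x}{8+7x}\Big).$$

Here $20x$ is a sum of $H$ independent signs, and $\mathbb P(H=h)=\binom{20}h\binom{130}{20-h}/\binom{150}{20}$. Thus $\mathbb EF(x)=\sum_{j=0}^{20}p_jF_j$, where $p_j=\mathbb P(20|x|=j)$ and $F_j=\frac12\{F(j/20)+F(-j/20)\}$. Evaluating these expressions and rounding upward gives the following bounds.

| $j$ | $p_j\le$ | $F_j\le$ |
|---|---|---|
| 0 | 0.249 | 1 |
| 1 | 0.407 | 1.13 |
| 2 | 0.227 | 1.59 |
| 3 | 0.0885 | 2.71 |
| 4 | 0.0249 | 5.48 |
| 5 | 0.00515 | 13.0 |
| 6 | $7.95\times10^{-4}$ | 35.5 |
| 7 | $9.3\times10^{-5}$ | 114 |
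| 8 | $8.2\times10^{-6}$ | 434 |
| 9 | $5.5\times10^{-7}$ | 2020 |
| 10 | $2.8\times10^{-8}$ | 11600 |
| 20 | $5.3\times10^{-31}$ | $8.7\times10^{28}$ |

Each product $p_jF_j$ with $11\le j\le19$ is below $10^{-4}$. The sum is therefore below $1.61$, and the divergence is below $0.61$.

A test of level $0.05$ rejects with probability at most $0.05$ under the mixture. If its power is $\pi\ge0.05$, the Cauchy–Schwarz inequality gives

$$(\pi-0.05)^2\le0.61\,\pi(1-\pi).$$

This fails for every $\pi\ge0.45$. ∎
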